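\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\IR}{\overline{\mathbb{I}}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\Past}{\mathcal{P}}
\newcommand{\CSM}{C_{\mathrm{SM}}}

\begin{document}
\title{Optimal Sojourn Times for the Binary Poisson Channel at Fast Switching: Lattice Laws and a Semi-Markov Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sinzger-D'Angelo and Koeppl asked which On and Off sojourn time distributions maximize the mutual information rate of the Poisson channel when the average sojourn times of its binary input are bounded from below. We answer this question, for every dark current, in the regime of fast switching: both bounds are proportional to $1/r$ and $r\to\infty$. We expand the capacity, understood as the largest information rate of a stationary binary input, up to an error $o(r^{-2})$. The $1/r$ term is explicit, and the next term involves a convex minimization over pairwise independent sequences. Inputs that attain the $1/r$ term have sojourn times that concentrate on a lattice. For semi-Markov inputs, the possible limit laws are exactly the lattice laws with prescribed means whose two renewal sequences add up to one. Geometric laws on a clock with rare phase slips come within $O(r^{-2})$ of capacity. For large $r$, however, all semi-Markov inputs miss capacity by at least a constant times $r^{-2}$. Finally, for arbitrary bounds, every optimal input has a positive minimal Off time and, if there is dark current, a positive minimal On time. Hence no input driven by a finite Markov chain is optimal.
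\end{abstract}

\section{Introduction}
A photodetector behind a shutter and a gene behind a switching promoter share one minimal model, the binary Poisson channel. Its input $X_t\in\{0,1\}$ is observed through a doubly stochastic Poisson process $Y$ with intensity $\lambda_t=b+cX_t$. Here $b\ge0$ is the dark current and $c>0$ is the gain. There is no feedback.

By an \emph{input} we mean a stationary binary process on $\mathbb R$ with piecewise constant, right-continuous paths. Its duty cycle is $p=\Prob[X_0=1]$, and $q=1-p$. Its switching rate $\nu<\infty$ is the mean number of switches from Off to On per unit time. An input is \emph{semi-Markov} if it is a stationary alternating renewal process. With $\phi(z)=z\ln z$, Liptser's formula \cite{Liptser} and martingale convergence give the information rate
\begin{equation}
\IR(X):=\lim_{t\to\infty}\frac1t\I(X_{[0,t]};Y_{[0,t]})=\E[\phi(\lambda_0)]-\E[\phi(\hat\lambda_0)],\qquad \hat\lambda_0=\E[\lambda_0\mid Y_{(-\infty,0)}].
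\label{eq:rate}
\end{equation}
The law of $\hat\lambda_0$ is the asymptotic conditional intensity distribution (ACID) of \cite{ACID}. By Jensen's inequality,
\[
\IR(X)\le F(p):=p\phi(b+c)+q\phi(b)-\phi(b+cp).
\]
The maximum $C_\infty=F(p_*)$ is the classical capacity \cite{Kabanov,Davis,Wyner}. It is approached as the switching rate tends to infinity.

To exclude infinitely fast switching, the works \cite{ISIT,ACID} bound the average Off time $q/\nu$ from below by $1/r_1$ and the average On time $p/\nu$ by $1/r_2$. Accordingly, we call an input \emph{admissible} if
\begin{equation}
\nu\le\min\{r_1q,\;r_2p\}.
\label{eq:constraint}
\end{equation}
Let $C$ be the supremum of $\IR$ over admissible inputs, and $\CSM$ the supremum over admissible semi-Markov inputs.

Earlier work has treated limited input speed in several ways. (i) A fixed symbol duration leads to a discrete-time channel \cite{Shamai90}. (ii) Upper and lower capacity bounds are known under a hard minimum on the time between switches \cite{Shamai91} and under spectral constraints \cite{ShamaiLapidoth}. (iii) Under \eqref{eq:constraint}, the rate of two-state Markov inputs was computed and optimized in \cite{ISIT}. (iv) The rates of further inputs can be evaluated through the ACID \cite{ACID} or through Markov renewal theory \cite{Gehri}. With approach (iv), Sinzger-D'Angelo and Koeppl \cite{ACID} found numerically that an Erlang On time can beat an exponential one. They left open which sojourn time distributions are optimal.

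\subsection{Contributions}
Fix $b\ge0$ and $c,\rho_1,\rho_2>0$. Our first three results concern the \emph{fast switching regime} $r_i=\rho_ir$, $r\to\infty$. Put $m_*=b+cp_*$, $\theta_*=c^2p_*q_*/m_*^2$ and $T_*=\max\{p_*/r_1,q_*/r_2\}$.

\emph{1) Capacity} (Theorem~\ref{thm:capacity}). Both $C$ and $\CSM$ equal $C_\infty-m_*^2T_*A(\theta_*)+O(r^{-2})$, where
\begin{equation}
A(\theta)=\frac{(1+\theta)^2\ln(1+\theta)}{2\theta}-\frac12-\frac{3\theta}4 .
\label{eq:A}
\end{equation}
For $C$ we also determine the $r^{-2}$ term, in variational form.

\emph{2) Sojourn times} (Theorem~\ref{thm:laws}). The sojourn times of inputs within $o(1/r)$ of capacity concentrate on the multiples of $T_*$. For semi-Markov inputs we characterize all limit laws. The geometric pair is one of them.

\emph{3) Semi-Markov gap} (Theorem~\ref{thm:gap}). The difference $C-\CSM$ has exact order $r^{-2}$. So for large $r$ no pair of distributions, used for independent sojourn times, achieves $C$.

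\emph{4) Dead time} (Theorem~\ref{thm:dead}). This result holds for all $r_1,r_2>0$. Any input that attains $C$, and any semi-Markov input that attains $\CSM$, has a positive minimal Off time. If $b>0$, it also has a positive minimal On time.

\subsection{A hidden clock replaces exponential sojourn times}
By \eqref{eq:rate}, a good input has a concentrated ACID. At fast switching, the conditional intensity of a good input leaves its mean mainly just after an output point, and it then traces the input covariance. For a given switching rate, no covariance falls to zero faster than a triangle. We show that only inputs that switch on a lattice have the triangular covariance. A rigid lattice has a cost of its own, because the receiver learns its phase and this spreads the ACID. We therefore let the clock slip. The slips are rare enough to preserve the triangle and frequent enough to hide the phase. At the next order, triple correlations matter, and independent sojourn times cannot produce the best ones.

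Several of our tools are borrowed. Bounding the rate through a suboptimal estimator goes back at least to \cite{ShamaiLapidoth}, and identity \eqref{eq:identity} is the decomposition of the Poisson loss used in \cite{AtarWeissman}. Lemma~\ref{lem:test} is a variational relative of the expansion of entropy in correlation functions \cite{Nettleton}. Inequality \eqref{eq:triangle} is classical for two-valued processes, cf.\ \cite{Masry}, and so is the contraction of information under a Doeblin condition, cf.\ \cite{PolyanskiyWu}. The plan of first confining near-optimal inputs and then expanding around them parallels work on the deletion channel \cite{Kanoria}.

\section{Method}
The equation $F'(p_*)=0$ reads $\ln m_*=\int_0^1\ln(b+ct)\dd t$. Jensen's inequality for the concave map $t\mapsto\ln(b+ct)$ and the convex map $x\mapsto\ln(b+ce^x)$ gives
\begin{equation}
1/e\le p_*\le 1/2 .
\label{eq:pstar}
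\end{equation}
Before Section~\ref{sub:dead}, rescaled inputs have duty cycles in $[1/4,3/4]$.

\subsection{Rescaling}
For a duty cycle $p$ define
\[
m=b+cp,\qquad s=c/m\le1/p,\qquad \theta=s^2pq,\qquad T=\max\{p/r_1,q/r_2\},\qquad \eps=mT .
\]
A subscript $*$ or $n$ denotes the value at $p_*$ or $p_n$. An input $X$ is admissible exactly if $Z_t=X_{Tt}$ has switching rate at most $pq$. Let $\ZZ(p)$ be the class of inputs $Z$ with duty cycle $p$ and switching rate at most $pq$. On the new time scale the output has intensity $\eps L_t$, where $L_t=1+s(Z_t-p)\in[0,4]$ has mean one. With $\psi(z)=z\ln z-z+1$, equation \eqref{eq:rate} becomes
\begin{equation}
\IR(X)=F(p)-mD(Z,\eps),\qquad D(Z,\eps):=\E[\psi(\hat L)],\qquad \hat L:=\E[L_0\mid Y_{(-\infty,0)}].
\label{eq:D}
\end{equation}
We must minimize $D$ for small $\eps$. We use the correlation functions
\[
g(v)=\E[L_0L_v],\qquad g_3(u,v)=\E[L_0L_uL_{u+v}],\qquad u,v\ge0 .
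\]
Convergence of inputs means convergence in law in $L^1_{\mathrm{loc}}(\mathbb R)$. The sojourn laws of an input are the Palm distributions of the lengths of its Off and On periods. The following facts are proved in Appendix~\ref{app:compact}.

\begin{lemma}\label{lem:compact}
A sequence of inputs with bounded switching rates $\nu_n$ has a convergent subsequence. Along it, all mixed moment functions converge locally uniformly, and the limit $Z$ has switching rate $\nu\le\liminf\nu_n$. If moreover $\nu_n\to\nu$ and $Z$ is almost surely not constant, then the sojourn laws converge weakly. In that case $Z$ is semi-Markov if all members of the sequence are.
\end{lemma}

\subsection{Test intensities}
Let $\mu$ be a function of $Y_{(-\infty,0)}$ that is bounded and bounded away from zero. Since $\E[L_0\ln\mu]=\E[\hat L\ln\mu]$, we have
\begin{equation}
D=J(\mu)+\E[\mu\,\psi(\hat L/\mu)],\qquad J(\mu):=\E[L_0\ln\mu-\mu+1].
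\label{eq:identity}
\end{equation}
From $0\le\psi(z)\le(z-1)^2$ we get
\begin{equation}
J(\mu)\le D\le J(\mu)+\E[(\hat L-\mu)^2/\mu].
\label{eq:sandwich}
\end{equation}
We let $\mu$ depend on a window $[-M,0)$ with $M\ge2$. Set $\mu=1-\eps a$ if the window contains no output point. Set $\mu=\mu_1(v)$ if its only point is $-v$, and $\mu=\mu_2(u,v)$ if its only points are $-v-u<-v$. Otherwise set $\mu=1$.

\begin{lemma}\label{lem:test}
As $\eps\to0$,
\begin{equation}
J(\mu)=\eps\int_0^M[g\ln\mu_1-\mu_1+1]\dd v+\eps^2Q+O(\eps^3),
\label{eq:J}
\end{equation}
where
\begin{align*}
Q={}&a\int_0^M(g-1)\dd v-\frac{a^2}2+\iint_{u,v>0,\;u+v<M}\Big[g_3(u,v)\ln\frac{\mu_2(u,v)}{\mu_1(v)\mu_1(u+v)}\\
&\hspace{4.5cm}-g(u)\big(\mu_2(u,v)-\mu_1(v)-\mu_1(u+v)+1\big)\Big]\dd u\dd v .
\end{align*}
The constant in the error depends only on $M$ and on bounds for $|a|$, $|\ln\mu_1|$ and $|\ln\mu_2|$.
\end{lemma}
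\begin{proof}
Put $S=\int_{-M}^0L_t\dd t\le4M$. Given $L$, the window contains exactly the points $t_1<\dots<t_k$ with density $\eps^ke^{-\eps S}\prod_iL_{t_i}$. Up to $O(\eps^3)$, the cases $k=0,1,2$ contribute
\begin{gather*}
\eps^2\big(a\,\E[S(L_0-1)]-a^2/2\big),\qquad
\eps\int_0^M\E\big[L_{-v}(1-\eps S)(L_0\ln\mu_1(v)-\mu_1(v)+1)\big]\dd v,\\
\eps^2\iint_{u+v<M}\big[g_3\ln\mu_2-g(u)(\mu_2-1)\big]\dd u\dd v .
\end{gather*}
Larger $k$ contribute nothing. In the second expression, $S$ produces a double integral. Split it according to which of its two times is closer to $0$, and add the three expressions.
\end{proof}

\subsection{The triangular covariance forces a lattice}
For $Z\in\ZZ(p)$ we have $\Prob[Z_0\ne Z_v]\le2pqv$ and $\Cov[Z_0,Z_v]=pq-\frac12\Prob[Z_0\neq Z_v]$. Hence
\begin{equation}
g\ge\gamma\ \text{ on }[0,1],\qquad\text{where }\gamma(v):=1+\theta(1-v)_+ .
\label{eq:triangle}
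\end{equation}
Integration gives $\int_0^\infty\psi(\gamma)\dd v=A(\theta)$, with $A$ as in \eqref{eq:A}.

Let $\Xi(p)$ be the set of stationary, pairwise independent binary sequences $\xi=(\xi_k)_{k\in\mathbb Z}$ with mean $p$. Their laws form a convex set. The \emph{lattice input} of $\xi\in\Xi(p)$ is $Z_t=\xi_{\lfloor t+U\rfloor}$, where $U$ is uniform on $[0,1)$ and independent of $\xi$. It has switching rate $pq$ and satisfies $g=\gamma$.

\begin{lemma}\label{lem:rigid}
If $Z\in\ZZ(p)$ satisfies $g=\gamma$ on $[0,\infty)$, then $Z$ is almost surely not constant and is the lattice input of some $\xi\in\Xi(p)$.
\end{lemma}
\begin{proof}
The covariance vanishes at infinity, so time averages converge to $p$. This excludes constant paths. Let $N$ be the number of switches in $(0,1]$. Then $\Prob[N\text{ odd}]=2pq\ge\E[N]$. Thus $N\le1$ almost surely, the switching rate is $pq$, and by stationarity every sojourn has length at least $1$.

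Let $0=t_0<t_1<\dots$ be the switching times under their Palm distribution $\Prob^0$. The reduced second moment measure of the signed measure $\mathrm dZ$ is minus the second derivative of the covariance $pq(1-|t|)_+$. Jumps alternate in sign and have total rate $2pq$. Therefore
\begin{equation}
\sum_{k\ge1}(-1)^k\,\Prob^0[t_k\in\cdot\,]=-\tfrac12\delta_1\qquad\text{on }(0,\infty).
\label{eq:palm}
\end{equation}
The sum is locally finite because $t_k\ge k$.

We show by induction that all sojourns shorter than $n$ have integer length. For $n=1$ there are none. Assume the claim for $n$, and let $k\ge2$. If $t_k\in(n,n+1)$, then each of the $k$ sojourns in $[0,t_k]$ is shorter than $n$, so $t_k$ is an integer, which is impossible. Now \eqref{eq:palm} gives $\Prob^0[t_1\in(n,n+1)]=0$, which is the claim for $n+1$.

Hence all switches lie in one coset $\mathbb Z-U$ with $U\in[0,1)$. Put $\xi_k=Z_{k-U}$. Since $Z$ is stationary, $U$ is uniform and independent of $\xi$, and $\xi$ is stationary. Finally $\Cov[\xi_0,\xi_k]=\Cov[Z_0,Z_k]=0$ for $k\ge1$, and uncorrelated binary variables are independent.
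\end{proof}

\subsection{Triple correlations and the converse bound}
For $\xi\in\Xi(p)$ and $i,j\ge1$ put
\[
w_{ij}=s^3\,\E[(\xi_0-p)(\xi_i-p)(\xi_{i+j}-p)],\qquad
h_{ij}(u,v)=\Prob\big[\lfloor U+u\rfloor=i,\ \lfloor U+u+v\rfloor=i+j\big].
\]
The lines $u\in\mathbb Z$, $v\in\mathbb Z$ and $u+v\in\mathbb Z$ cut the plane into triangles. The function $h_{ij}$ is affine on each triangle, equals $1$ at $(i,j)$, and vanishes at all other lattice points. Its support consists of six triangles in $\Omega=\{u,v\ge0,\ u+v\ge1\}$. By pairwise independence, the lattice input of $\xi$ has
\begin{equation}
g_3(u,v)=\begin{cases}1+\theta+(1-u-v)\,\theta\,(2+s(q-p)),&u+v<1,\\ g^0(u,v)+W(u,v),&(u,v)\in\Omega,\end{cases}
\label{eq:g3}
\end{equation}
where $W=\sum_{i,j\ge1}w_{ij}h_{ij}$, and $g^0=\gamma(u)+\gamma(v)-1$ takes values in $[1,1+\theta]$ on $\Omega$. Define
\begin{align}
B(p)&=\frac{\theta^2}8+\iint_{u,v>0,\;u+v<1}\Big[g_3\ln\frac{g_3}{\gamma(u)\gamma(v)\gamma(u+v)}-g_3+\gamma(u)\big(\gamma(v)+\gamma(u+v)-1\big)\Big]\dd u\dd v,\label{eq:B}\\
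H(\xi)&=\iint_\Omega\gamma(u)\gamma(v)\,\psi\Big(\frac{g^0+W}{\gamma(u)\gamma(v)}\Big)\dd u\dd v\in[0,\infty].\label{eq:H}
\end{align}
By \eqref{eq:g3}, $B$ does not depend on $\xi$. The functional $H$ is convex in the law of $\xi$.

On one triangle, the hat functions $h\neq h'$ of two vertices satisfy $\iint h^2=1/12$ and $\iint hh'=1/24$. So the integral of $W^2$ over a triangle is at least $1/24$ times the sum of the squared vertex values. With $\|w\|^2=\sum w_{ij}^2$, this and Jensen's inequality give
\begin{equation}
\tfrac14\|w\|^2\le\iint_\Omega W^2\le\iint_\Omega\Big(\sum|w_{ij}|h_{ij}\Big)^2\le\|w\|^2 .
\label{eq:norm}
\end{equation}
Since $g_3$ is bounded, the integrand in \eqref{eq:H} lies between positive multiples of $(g_3-\gamma(u)\gamma(v))^2$. Moreover $\gamma(u)\gamma(v)-g^0=\theta^2(1-u)_+(1-v)_+$. Thus $H(\xi)$ is finite exactly if $\|w\|$ is.

\begin{proposition}\label{prop:converse}
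Let $Z^n\in\ZZ(p_n)$ converge to $Z\in\ZZ(p)$, let $\eps_n\to0$, and write $D_n=D(Z^n,\eps_n)$. Let $g$ be the pair correlation of $Z$. Then
\begin{equation}
\liminf_n\frac{D_n}{\eps_n}\ge\int_0^\infty\psi(g)\dd v\ge A(\theta),
\label{eq:first}
\end{equation}
and the last inequality is strict unless $Z$ is the lattice input of some $\xi\in\Xi(p)$. In the latter case,
\begin{equation}
\liminf_n\frac{D_n-\eps_nA(\theta_n)}{\eps_n^2}\ge B(p)+H(\xi).
\label{eq:second}
\end{equation}
\end{proposition}
\begin{proof}
Use \eqref{eq:sandwich} and \eqref{eq:J} with $\mu_1=\max\{g,\eta\}$, $\mu_2=1$ and $a=0$. Let $n\to\infty$, then $\eta\to0$, then $M\to\infty$. This gives the first inequality in \eqref{eq:first}. The function $\psi$ increases on $[1,\infty)$ and is positive except at $1$. So \eqref{eq:triangle} gives the second inequality, with equality only if $g=\gamma$. Then Lemma~\ref{lem:rigid} applies.

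For \eqref{eq:second}, take $a=\theta/2$, $\mu_1=\gamma_n$ and $\mu_2=\max\{g_3,\eta\}/\gamma(u)$, where $g_3$ belongs to $Z$. The function $\ln\gamma_n$ is nonnegative and vanishes beyond $1$. By \eqref{eq:triangle}, the first term in \eqref{eq:J} is therefore at least $\eps_nA(\theta_n)$ for every $n$. Let $n\to\infty$, using Lemma~\ref{lem:compact}, and then $\eta\to0$. The coefficient $Q$ tends to $B(p)$ plus the part of the integral \eqref{eq:H} with $u+v<M$. Let $M\to\infty$.
\end{proof}

\subsection{Phase slips attain the bound}\label{sub:slips}
Let $0<\delta\le1/2$ and $\ell=1/(1+\delta/2)$. A \emph{slipping clock} is a stationary renewal process whose intervals, called slots, have the following law. With probability $1-\delta$ a slot has length $\ell$. With probability $\delta$ its length is uniform on $[\ell,2\ell]$. The mean length is $1$.

The \emph{slip input} of $\xi\in\Xi(p)$ takes the value $\xi_k$ on the $k$th slot of an independent slipping clock. It belongs to $\ZZ(p)$. It is semi-Markov if the runs of $\xi$ form an alternating renewal process. If $\Lambda$ is a slot length, two times at distance $v$ share a slot with probability $\E[(\Lambda-v)_+]$. Hence $g(v)=1+\theta\,\E[(\Lambda-v)_+]$, and
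\begin{equation}
|g-\gamma|\le\theta\delta\,\mathbf 1_{[\ell,2]} .
\label{eq:gslip}
\end{equation}

\begin{proposition}\label{prop:direct}
Let $\xi\in\Xi(p)$, $\eta>0$, $p_n\to p$ and $\eps_n\to0$. There are $Z^n\in\ZZ(p_n)$ with
\[
\limsup_n\frac{D(Z^n,\eps_n)-\eps_nA(\theta_n)}{\eps_n^2}\le B(p)+H(\xi)+\eta .
\]
If $\xi$ is i.i.d., one can take the slip inputs of i.i.d.\ bits with mean $p_n$ and $\delta=\eps_n^{2/3}$. These are semi-Markov.
\end{proposition}
\begin{proof}
We may assume $H(\xi)<\infty$.

\emph{Step 1: Finite range.} This step is omitted if $\xi$ is i.i.d. Mark the sites of $\mathbb Z$ independently with probability $\zeta$, and start a new block at each mark. Fill each block of length at most $K$ with an independent copy of a segment of $\xi$. Fill longer blocks with i.i.d.\ bits of mean $p$. Finally, replace each bit independently, with probability $\zeta$, by a fresh bit of mean $p'$. The result is stationary, pairwise independent and $2K$-dependent.

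For $p'=p$, this operation multiplies each $w_{ij}$ by a factor in $[0,1]$ that tends to $1$ as $\zeta\to0$ and $K\zeta\to\infty$. By \eqref{eq:norm} and dominated convergence, we can fix $\zeta$ and $K$ so that $H$ grows by at most $\eta$. From now on $\xi$ denotes this new sequence. The function $g_3$ of its lattice input is at least $(\zeta p)^3$. For large $n$, a choice $p'=p_n'\to p$ gives sequences $\xi^n\in\Xi(p_n)$ that converge to $\xi$.

Let $Z^n$ be the slip input of $\xi^n$ with $\delta=\eps_n^{2/3}$. It converges to the lattice input of $\xi$. We write $\eps=\eps_n$; implied constants do not depend on $n$. Slots have length at most $2$. So we can fix $M\ge4$ such that, given the clock, the input before any time $t$ is independent of the input after $t+M/2$.

Put $\Past=Y_{(-\infty,-M)}$ and $S=\int_{-M}^0L_t\dd t$. If $[-M,0)$ contains exactly the points $t_1,\dots,t_k$, Bayes' rule gives
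\begin{equation}
\hat L=\frac{\E[L_0e^{-\eps S}\prod_iL_{t_i}\mid\Past]}{\E[e^{-\eps S}\prod_iL_{t_i}\mid\Past]}
=\frac{\E[L_0\prod_iL_{t_i}\mid\Past]}{\E[\prod_iL_{t_i}\mid\Past]}+O(\eps M).
\label{eq:bayes}
\end{equation}
Given $\Past$, this configuration has density at most $(4\eps)^k$.

\emph{Step 2: The phase stays hidden.} Let $\tau_t$ be the backward recurrence time of the clock. Given $\tau_t$, the clock after $t$ is independent of the output before $t$. We claim that
\begin{equation}
\I(\tau_0;Y_{(-\infty,0)})=O(\eps^2/\delta)=O(\eps^{4/3}).
\label{eq:phase}
\end{equation}

Formula \eqref{eq:bayes} also holds conditionally on the clock, and $\E[L_0\mid\text{clock},\Past]=1$. So $\E[L_0\mid\text{clock},Y_{(-\infty,0)}]=1+O(\eps)$ when the window is empty. The window is nonempty with probability $O(\eps)$. Hence
\begin{equation}
\E\big[\psi(\E[L_0\mid\text{clock},Y_{(-\infty,0)}])\big]=O(\eps).
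\label{eq:known}
\end{equation}

Put $h=4\ell$. Whatever $\tau_0$ is, with probability $\delta(1-\delta)^3\ge\delta/8$ the next complete slot has uniform length and the three after it have length $\ell$. On this event $\tau_h$ is uniform on $[0,\ell)$. So the transition kernel from $\tau_0$ to $\tau_h$ is a mixture that gives weight $\delta/8$ to a law not depending on $\tau_0$. Let $i_k=\I(\tau_{kh};Y_{[0,kh)})$. Convexity of mutual information in the kernel, data processing and the chain rule give
\[
i_{k+1}\le(1-\delta/8)\,i_k+\I(\text{clock};Y_{[kh,(k+1)h)}\mid Y_{[0,kh)}).
\]
The last term is at most the mean relative entropy of the law of $Y_{[kh,(k+1)h)}$, given the clock and $Y_{[0,kh)}$, with respect to a Poisson process of rate $\eps$. This entropy equals
\[
\eps\int_{kh}^{(k+1)h}\E\big[\psi(\E[L_t\mid\text{clock},Y_{[0,t)}])\big]\dd t .
\]
It is $O(\eps^2)$ by Jensen's inequality and \eqref{eq:known}. Since $i_0=0$, we get $i_k=O(\eps^2/\delta)$ uniformly in $k$. Stationarity and $k\to\infty$ give \eqref{eq:phase}.

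\emph{Step 3: The test intensity is accurate.} Take $a=\theta_n/2$, $\mu_1=\gamma_n$ and $\mu_2=g_3/\gamma(u)$. Note that $1-\ell\le\delta$. So Lemma~\ref{lem:test} and \eqref{eq:gslip} give
\[
J(\mu)\le\eps A(\theta_n)+O(\eps\delta^2)+\eps^2\big(B(p)+H(\xi)+o(1)\big),
\]
and $\eps\delta^2=o(\eps^2)$. By \eqref{eq:sandwich}, it remains to show that $\E[(\hat L-\mu)^2]=o(\eps^2)$.

Let $\pi(v)$ be the probability, given $\Past$, that $-v$ and $0$ share a slot. Pinsker's inequality, \eqref{eq:phase} and \eqref{eq:gslip} yield, uniformly in $0<v<M$,
\begin{equation}
\E\big[(\pi(v)-(1-v)_+)^2\big]=O(\eps^{4/3}).
\label{eq:pi}
\end{equation}
Furthermore,
\[
\E[L_0\mid\Past]=1,\qquad\Cov[L_0,L_{-v}\mid\Past]=\theta_n\pi(v),\qquad\frac{\E[L_0L_{-v}\mid\Past]}{\E[L_{-v}\mid\Past]}=1+\theta_n\pi(v).
\]
For $v\le M/2$ this holds because $(L_{-v},L_0)$ is independent of $\Past$ given the clock. For $v>M/2$ it holds because $\pi(v)=0$ and $L_0$ is independent of $(L_{-v},\Past)$ given the clock. We now split $\E[(\hat L-\mu)^2]$ according to the number $k$ of points in the window.

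For $k=0$, the first quotient in \eqref{eq:bayes} is $1-\eps\theta_n\int_0^M\pi\dd v+O(\eps^2)$. By \eqref{eq:pi}, the contribution is $O(\eps^{10/3})$.

For $k=1$, we have $\hat L=1+\theta_n\pi(v)+O(\eps)$. The contribution is $O(\eps^{7/3})$.

For $k=2$, note that the output before $-2M$ is independent of $Z_{[-M,0]}$ given $\tau_{-2M}$. The output in $[-2M,-M)$ adds information $O(\eps)$, because $L$ is bounded. Thus $\I(Z_{[-M,0]};\Past)\to0$ by \eqref{eq:phase}. By Pinsker's inequality, the numerator and denominator of the last quotient in \eqref{eq:bayes} converge in probability to $g_3(u,v)$ and $\gamma(u)\ge1$. By bounded convergence, the contribution is $o(\eps^2)$.

The case $k\ge3$ has probability $O(\eps^3)$.
\end{proof}

\subsection{The capacity expansion}
Define
\[
C_1(r)=\max_{1/4\le p\le3/4}\big\{F(p)-m^2TA(\theta)\big\},\qquad H_*=\inf_{\xi\in\Xi(p_*)}H(\xi)<\infty .
\]
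Let $r_n\to\infty$, and let $X^n$ be admissible for $r=r_n$. We call the sequence \emph{first-order optimal} if $C(r_n)-\IR(X^n)=o(1/r_n)$.

\begin{theorem}\label{thm:capacity}
Fix $b\ge0$ and $c,\rho_1,\rho_2>0$, and let $r_i=\rho_ir$. As $r\to\infty$,
\begin{equation}
C(r)=C_1(r)-m_*^3T_*^2\big(B(p_*)+H_*\big)+o(r^{-2}).
\label{eq:main}
\end{equation}
Both $C(r)$ and $\CSM(r)$ equal $C_\infty-m_*^2T_*A(\theta_*)+O(r^{-2})$.
\end{theorem}
\begin{proof}
The function $F$ is strongly concave. The function $rm^2TA(\theta)$ is Lipschitz in $p$ and does not depend on $r$. So the maximizers in $C_1$ are $p_*+O(1/r)$, and $C_1=C_\infty-m_*^2T_*A(\theta_*)+O(r^{-2})$. Apply Proposition~\ref{prop:direct} along these maximizers and use \eqref{eq:D}. This gives ``$\ge$'' in \eqref{eq:main}. With i.i.d.\ bits it gives $\CSM\ge C_1-O(r^{-2})$.

Now let $X^n$ be first-order optimal, with rescaled versions $Z^n\in\ZZ(p_n)$. Since $F(p_n)\ge\IR(X^n)\to C_\infty$, we have $p_n\to p_*$. By the lower bound just proved,
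\[
m_nD(Z^n,\eps_n)\le C_\infty-\IR(X^n)\le m_*^2T_*A(\theta_*)+o(1/r_n).
\]
Hence $\limsup D(Z^n,\eps_n)/\eps_n\le A(\theta_*)$. By Proposition~\ref{prop:converse}, every limit point of $Z^n$ is the lattice input of some $\xi\in\Xi(p_*)$. Along the corresponding subsequence,
\begin{equation}
\liminf_n\frac{C_1(r_n)-\IR(X^n)}{m_*^3T_*^2}\ge B(p_*)+H(\xi).
\label{eq:key}
\end{equation}
Limit points exist by Lemma~\ref{lem:compact}. Choosing $X^n$ within $o(r_n^{-2})$ of $C(r_n)$ gives ``$\le$'' in \eqref{eq:main}.
\end{proof}

\subsection{The optimal sojourn time distributions}
Let $f_0$ and $f_1$ be laws on $\mathbb N=\{1,2,\dots\}$ with finite means. Their renewal sequences are $u_i(n)=\sum_{k\ge0}f_i^{*k}(n)$. A \emph{semi-Markov sequence} is a stationary binary sequence whose runs of zeros and ones are independent, with length laws $f_0$ and $f_1$.

\begin{lemma}\label{lem:renewal}
A semi-Markov sequence $\xi$ with mean $p$ is pairwise independent if and only if
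\begin{equation}
u_0(n)+u_1(n)=1\qquad\text{for all }n\ge1 .
\label{eq:complementary}
\end{equation}
In that case, with $e_n=p-u_0(n)=u_1(n)-q$,
\begin{equation}
w_{ij}=s\theta\,e_{i+j-1}\qquad\text{for all }i,j\ge1 .
\label{eq:hankel}
\end{equation}
\end{lemma}
\begin{proof}
Let $x_j$ and $y_j$ be the probabilities of $\xi_j=1$ given that a run of ones, respectively of zeros, starts at site $0$. Using the same letters for generating functions, we have
\[
x=\frac{1-f_1}{(1-z)(1-f_0f_1)},\qquad y=f_0x,\qquad u_i=\frac1{1-f_i}.
\]
Let $\nu=\Prob[\xi_{-1}=0,\xi_0=1]$ and $R(j)=\Cov[\xi_0,\xi_j]$. Then
\[
R(j)-R(j+1)=\E[(\xi_0-\xi_{-1})\xi_j]=\nu(x_j-y_j).
\]
By ergodicity, $R$ has Ces\`aro limit $0$. Also $x_0-y_0=1$. So pairwise independence is equivalent to $x-y=1$. This identity rearranges to $u_0+u_1-1=1/(1-z)$, which is \eqref{eq:complementary}. It also gives $x=u_0$, and pairwise independence gives $\nu=pq$.

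Given a switch between $-1$ and $0$, the two sides are independent. Read outward, each is an alternating renewal sequence that starts with a fresh run. Put $w_{0j}=0$, in agreement with pairwise independence. For $i,j\ge1$ we obtain
\begin{align*}
w_{ij}-w_{i-1,j+1}&=s^3\,\E[(\xi_{-i}-p)(\xi_0-\xi_{-1})(\xi_j-p)]\\
&=s^3pq\,\big[(y_{i-1}-p)(x_j-p)-(x_{i-1}-p)(y_j-p)\big]=s\theta\,e_j\,\mathbf 1\{i=1\}.
\end{align*}
This proves \eqref{eq:hankel}.
\end{proof}

\begin{theorem}\label{thm:laws}
In the setting of Theorem~\ref{thm:capacity}, measure sojourn times in units of $T_*$.

(a) Every first-order optimal sequence of inputs has a subsequence whose rescaled versions converge, together with their sojourn laws, to the lattice input of some $\xi\in\Xi(p_*)$. In particular, the distance of a typical sojourn time from $\mathbb N$ tends to zero in probability.

(b) A pair $(f_0,f_1)$ is the weak limit of the Off and On sojourn laws of a first-order optimal sequence of semi-Markov inputs if and only if $f_0$ and $f_1$ are laws on $\mathbb N$ with means $1/p_*$ and $1/q_*$ that satisfy \eqref{eq:complementary}.
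\end{theorem}
\begin{proof}
The proof of Theorem~\ref{thm:capacity} shows that $p_n\to p_*$, so $T_n/T_*\to1$, and that every limit point is a lattice input. Its switching rate is $p_*q_*$, while the rescaled inputs have rates at most $p_nq_n$. By Lemma~\ref{lem:compact}, the rates converge, and hence so do the sojourn laws. This proves (a).

If the inputs are semi-Markov, so is the limit. Lemma~\ref{lem:renewal} then gives necessity in (b). Sufficiency is obtained from slip inputs in Appendix~\ref{app:suff}.
\end{proof}

\begin{remark}
The question in \cite{ACID} concerns maximizers within the semi-Markov class. Since $\CSM=C-O(r^{-2})$, these are first-order optimal, and so are all inputs within $o(1/r)$ of $\CSM$. Theorem~\ref{thm:laws} therefore applies to them. The geometric laws $f_0(n)=p_*q_*^{n-1}$ and $f_1(n)=q_*p_*^{n-1}$ satisfy \eqref{eq:complementary}, with $u_0(n)=p_*$ and $u_1(n)=q_*$.
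\end{remark}

\subsection{Semi-Markov inputs miss the capacity}
By \eqref{eq:hankel}, the triple correlations of a pairwise independent semi-Markov sequence depend only on $i+j$. We show that this contradicts the first-order conditions for a minimum of $H$.

\begin{proposition}\label{prop:notmin}
Let $1/e\le p\le1/2$. No semi-Markov sequence in $\Xi(p)$ minimizes $H$ over $\Xi(p)$.
\end{proposition}
\begin{proof}
Suppose that a semi-Markov sequence $\xi$ does. Then $\|w\|<\infty$. Note that $\theta\le q/p\le e-1$.

\emph{Step 1: The minimizer is small.} Mixing the law of $\xi$ with the i.i.d.\ law produces the correlations $tw$ for $0\le t\le1$. The left derivative of $H$ at $t=1$ is therefore nonpositive:
\begin{equation}
\iint_\Omega W\ln\Big(1+\frac W{g^0}\Big)\le\iint_\Omega W\ln\frac{\gamma(u)\gamma(v)}{g^0}=w_{11}\Gamma,\qquad
\Gamma:=\iint_\Omega h_{11}\ln\frac{\gamma(u)\gamma(v)}{g^0}>0 .
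\label{eq:apriori}
\end{equation}
Here we used that the logarithm on the right vanishes outside the triangle $u,v\le1\le u+v$, on which $W=w_{11}h_{11}$ and $h_{11}=u+v-1$. Substitute $x=1-u$ and $y=1-v$. On this triangle $g^0=1+\theta(x+y)\ge(1+\theta)(x+y)$, so
\[
\Gamma\le\frac{\theta^2}{1+\theta}\iint_{x,y\ge0,\;x+y\le1}\frac{xy(1-x-y)}{x+y}\dd x\dd y=\frac{\theta^2}{72(1+\theta)} .
\]
The integrand on the left of \eqref{eq:apriori} is at least $W^2/(g^0+|W|)\ge W^2/(1+\theta+\|w\|)$. With \eqref{eq:norm} we get
\[
\|w\|\le\frac{\theta^2}{18}\Big(1+\frac{\|w\|}{1+\theta}\Big).
\]
Since $\theta^2/(18(1+\theta))<1/16$, it follows that $\|w\|\le\theta^2/16<1/5$. In particular $g_3\ge4/5$ on $\Omega$, and $H$ is differentiable in each $w_{ij}$. By \eqref{eq:hankel}, $\sum_nne_n^2=\|w\|^2/(s\theta)^2\le(q/16)^2$. Thus
\begin{equation}
|e_n|\le0.04/\sqrt n .
\label{eq:en}
\end{equation}

\emph{Step 2: Short runs occur.} Each of the two renewal sequences has the form $u(n)=t+d_n$, with $t\in\{p,q\}\subset[1/e,1-1/e]$ and $|d_n|=|e_n|$. Its run length law satisfies
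\begin{align*}
f(1)&=t+d_1,\qquad f(2)=t(1-t)+d_2-2td_1-d_1^2,\\
f(3)&=t(1-t)^2+d_3-2td_2+(3t^2-2t)d_1-2d_1d_2+(3t+d_1)d_1^2 .
\end{align*}
By \eqref{eq:en}, we have $f(1)>0$, $f(2)\ge0.232-0.081>0$ and
\[
f(3)\ge0.0855-0.0231-0.0358-0.0134-0.0023>0 .
\]
So runs of lengths $1$, $2$ and $3$ have positive probability in both states.

\emph{Step 3: Single correlations can be varied.} A \emph{template} for $(i,j)$ is a binary word with three wildcards $x,y,z$ at successive distances $i$ and $j$. It must begin with $1$ and end with $0$. For all eight values of the wildcards, all its runs must have lengths of positive probability.

Given a template $\mathsf t$, cut $\mathbb Z$ into windows of the length of the word $0\mathsf t1$, with an independent uniform offset. Call a window matched if $\xi$ agrees with $0\mathsf t1$ outside the wildcards. This has positive probability. Condition on everything except the wildcards of the matched windows. Since $\xi$ regenerates at switches, these triples are then independent, with a common law of full support on $\{0,1\}^3$. Add $t(2x-1)(2y-1)(2z-1)$ to this law, with $|t|$ small. Its two-dimensional marginals do not change. So the new sequence lies in $\Xi(p)$, and among its triple correlations only $w_{ij}$ changes, by a positive multiple of $t$. Minimality gives
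\begin{equation}
\iint h_{ij}\ln\frac{g^0+W}{\gamma(u)\gamma(v)}=0\qquad\text{whenever $(i,j)$ has a template.}
\label{eq:EL}
\end{equation}

Let $V$ be a possibly empty concatenation of the words $10$ and $110$. Its length can be any nonnegative integer except $1$. By Step 2, the words
\[
1xy0\,V\,1z0,\qquad 1xy010z10,\qquad 1x01y0\,V\,1z0
\]
are templates. They cover $(1,j)$ for all $j\ge3$ and $(3,j)$ for all $j\ge5$. For $j\ge2$ we have $v\ge1$ on the support of $h_{ij}$, so the logarithm in \eqref{eq:EL} equals $\ln(1+W/\gamma(u))$.

\emph{Step 4: The correlations have finite range.} Write $w_{ij}=k_{i+j}$ and $K_n=\max\{|k_{n-1}|,|k_n|,|k_{n+1}|\}$. Then $K_n\to0$. We linearize the logarithm in \eqref{eq:EL} for large $n$. At $(3,n-3)$ we have $\gamma(u)=1$ on all six triangles, and we obtain
\begin{equation}
k_{n-1}+4k_n+k_{n+1}=O(K_n^2).
\label{eq:bulk}
\end{equation}
At $(1,n-1)$ we multiply by $24$. The three triangles with $u\ge1$ contribute $k_{n-1}+8k_n+3k_{n+1}$. The three with $u\le1$ contribute $\alpha k_{n-1}+(4\alpha+\beta)k_n+\alpha k_{n+1}$, where
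\[
\alpha=4\int_0^1\frac{u^3}{\gamma(u)}\dd u,\qquad\beta=24\int_0^1\frac{u^2(1-u)}{\gamma(u)}\dd u>0 .
\]
The sum of these contributions is $O(K_n^2)$. Subtracting $1+\alpha$ times \eqref{eq:bulk} leaves
\[
(4+\beta)k_n+2k_{n+1}=O(K_n^2).
\]
By \eqref{eq:bulk}, $K_n=O(|k_n|+|k_{n+1}|)$. Hence $|k_{n+1}|\ge|k_n|$ for all large $n$. Since $k_n\to0$, only finitely many $k_n$ are nonzero.

\emph{Step 5: The correlations vanish.} Suppose $w\neq0$, and let $N\ge2$ be the largest index with $k_N\ne0$. On the support of $h_{1N}$ we have $W=k_Nh_{1,N-1}$. So the integral in \eqref{eq:EL} at $(1,N)$ is nonzero, with the sign of $k_N$. For $N\ge3$ this contradicts Step 3.

For $N=2$, only $e_1$ is nonzero. With $t=p-e_1$ we then have $f_0(4)=p-p^2-2pt+3pt^2-t^4$. At $t=p$ this equals $pq^3\ge1/16$. For $|t-p|\le0.04$, its derivative is at most $2p|3t-1|+4t^3\le1.25$ in modulus. Thus $f_0(4)>0$, and $1xy0z10$ is a template for $(1,2)$. This is again a contradiction.

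Therefore $w=0$. By \eqref{eq:hankel}, both run length laws are geometric and $\xi$ is i.i.d. Then $1xyz0$ is a template for $(1,1)$. But the integral in \eqref{eq:EL} at $(1,1)$ equals $-\Gamma<0$. This contradiction completes the proof.
\end{proof}

\begin{theorem}\label{thm:gap}
In the setting of Theorem~\ref{thm:capacity},
\[
0<\liminf_{r\to\infty}r^2\big(C(r)-\CSM(r)\big)\le\limsup_{r\to\infty}r^2\big(C(r)-\CSM(r)\big)<\infty .
\]
In particular, for all sufficiently large $r$, no semi-Markov input attains $C(r)$.
\end{theorem}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:capacity}. If the lower bound fails, there are $r_n\to\infty$ and admissible semi-Markov inputs $X^n$ within $o(r_n^{-2})$ of $C(r_n)$. As in the proof of Theorem~\ref{thm:laws}, a rescaled subsequence converges to the lattice input of a semi-Markov sequence $\xi\in\Xi(p_*)$. Comparing \eqref{eq:key} with \eqref{eq:main} gives $H(\xi)\le H_*$. In view of \eqref{eq:pstar}, this contradicts Proposition~\ref{prop:notmin}.
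\end{proof}

\subsection{Optimal inputs have a dead time}\label{sub:dead}
We now allow arbitrary $r_1,r_2>0$ and all duty cycles. A very short sojourn carries little information but uses two switches. We remove such sojourns and spend the saved switches on speeding up the whole input. Write $X^{(\omega)}_t=X_{\omega t}$.

\begin{lemma}\label{lem:speed}
(a) The map $\omega\mapsto\IR(X^{(\omega)})$ is concave on $(0,\infty)$. If $\IR(X)>0$, then $\IR(X^{(2)})>\IR(X)$.

(b) Let $X\le X'$ be jointly stationary inputs, and put $d=\Prob[X_0\ne X_0']$. Then $\IR(X')\ge\IR(X)-cd$. If $b>0$, then also $\IR(X)\ge\IR(X')-cd\ln(m_*/b)$.
\end{lemma}
\begin{proof}
(a) Let $j(a)$ be the information rate of $X$ when the intensity is $a\lambda_t$. Equal increments of $a$ add conditionally i.i.d.\ observations, and their superposition is a sufficient statistic. So the increments of $j$ are nonnegative and nonincreasing, and $j$ is concave. Hence $\IR(X^{(\omega)})=\omega j(1/\omega)$ is concave.

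Split $Y=Y'+Y''$ by fair coin tosses, and let $\hat\lambda'=\E[\lambda_0\mid Y'_{(-\infty,0)}]$. By \eqref{eq:rate},
\[
\IR(X^{(2)})-\IR(X)=\E[\phi(\hat\lambda_0)]-\E[\phi(\hat\lambda')].
\]
The variable $\hat\lambda_0$ is also the conditional mean of $\lambda_0$ given the pasts of both $Y'$ and $Y''$. By Jensen's inequality, the difference is positive unless $\hat\lambda_0=\hat\lambda'$ almost surely. In that case $\lambda_0-\hat\lambda'$ is orthogonal to the number of points of $Y''$ in $[-t,0)$. Since $Y'$ and $Y''$ are independent given $X$, this means $\E[(\lambda_0-\hat\lambda')\int_{-t}^0\lambda_u\dd u]=0$. Divide by $t$ and let $t\to0$. We get $\E[(\lambda_0-\hat\lambda')^2]=0$, and therefore $\IR(X)=0$.

(b) On $[0,t]$, the output of $X$ has the density $\varrho(y)=\E[e^{t-\int_0^t\lambda}\prod_{u\in y}\lambda_u]$ with respect to the unit Poisson process. The mutual information is $t\,\E[\psi(\lambda_0)]-R$, where $R=\E[\ln\varrho(Y)]$. Adding a point to $y$ multiplies $\varrho(y)$ by a factor in $[b,b+c]$. The same holds for the quantities $\varrho'$ and $R'$ of $X'$. Couple the outputs so that $Y\subset Y'$; the expected number of added points is $cdt$. Gibbs' inequality gives
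\[
R\ge\E[\ln\varrho'(Y)]\ge R'-cdt\ln(b+c),\qquad R'\ge\E[\ln\varrho(Y')]\ge R+cdt\ln b\quad(b>0).
\]
Now use $\psi(b+c)-\psi(b)=c\ln m_*$ and $m_*\ge(b+c)/e$.
\end{proof}

\begin{theorem}\label{thm:dead}
Let $b\ge0$ and $c,r_1,r_2>0$. The supremum $C$ is attained. Let $X$ be an admissible input that attains $C$, or an admissible semi-Markov input that attains $\CSM$. Then $G:=\IR(X^{(2)})-\IR(X)>0$, and almost surely every Off sojourn has length at least
\[
\min\Big\{\frac1{2r_1},\frac G{2c\nu}\Big\}>0 .
\]
If $b>0$, almost surely every On sojourn has length at least $\min\{1/(2r_2),\,G/(2c\nu\ln(m_*/b))\}>0$.
\end{theorem}
\begin{proof}
Attainment is shown in Appendix~\ref{app:compact}. A two-state Markov input has a positive information rate, so $\IR(X)>0$. Hence $\nu>0$, and $G>0$ by Lemma~\ref{lem:speed}(a).

Let $x$ be smaller than the asserted bound. Suppose that Off sojourns of length at most $x$ occur at a rate $\eta>0$ per unit time. Turn them On to obtain $X'\ge X$. This input has switching rate $\nu-\eta$ and duty cycle $p+d$, with $d\le\eta x$. If $X$ is semi-Markov, so is $X'$: some Off sojourns remain because $x<1/r_1$, and the merged On periods are independent of them and of each other.

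Put $\omega=1+\eta/(2\nu)\le2$. Since $r_1d\le\eta/2$,
\[
\omega(\nu-\eta)\le\nu-\eta/2\le\min\{r_1(q-d),\,r_2(p+d)\}.
\]
So $X'^{(\omega)}$ is admissible. By both parts of Lemma~\ref{lem:speed},
\[
\IR(X'^{(\omega)})\ge\IR(X^{(\omega)})-c\eta x\ge\IR(X)+\eta\Big(\frac G{2\nu}-cx\Big)>\IR(X).
\]
This contradicts optimality. For $b>0$, turn short On sojourns Off instead, and use the second inequality of Lemma~\ref{lem:speed}(b).
\end{proof}

\section{Case studies}
\subsection{The channel without dark current}
Let $b=0$ and $r_1=r_2=r$. Then $p_*=1/e$, $\theta_*=e-1$, $T_*=(1-1/e)/r$ and $A(\theta_*)\approx0.3614$. Theorem~\ref{thm:capacity} gives
\[
C(r)=\frac ce-\frac{4e-e^2-1}{4e^3}\,\frac{c^2}r+O(r^{-2}),
\]
where the coefficient of $c^2/r$ is about $0.0309$. By Proposition~\ref{prop:direct}, an explicit semi-Markov input attains this expression. Use a slipping clock with mean slot length $T_*$ and slip probability $(cT_*/e)^{2/3}$. Let each slot be On with probability $1/e$, independently of the others.

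\subsection{Random telegraph input and rigid clock}
After rescaling, an admissible two-state Markov input has $g(v)\ge1+\theta e^{-v}$. Its rate can approach $C_\infty$ only if $p\to p_*$. By \eqref{eq:first}, its loss $C_\infty-\IR$ is therefore asymptotically at least $m_*^2T_*$ times
\[
\int_0^\infty\psi(1+\theta_*e^{-v})\dd v=\int_0^{\theta_*}\frac{\psi(1+x)}x\dd x>A(\theta_*).
\]
For $b=0$ the integral is about $0.5592$. So the best Markov input asymptotically loses at least $54\%$ more than necessary.

The slips cannot be omitted either. Consider the lattice input of i.i.d.\ bits with mean $p_*$. Different phases $U$ give different periodic pair correlations, so by the ergodic theorem the past output reveals $U$. Given $U$, the slots are independent. With probability $\eps/2+O(\eps^2)$, exactly one point has already fallen into the current slot, and then $\hat L=1+\theta_*+O(\eps)$. If no point has, then $\hat L=1+O(\eps)$. Hence $D=\frac12\eps\,\psi(1+\theta_*)+O(\eps^2)$. For $b=0$ the coefficient is $0.5$, which exceeds $A(\theta_*)$ by $38\%$. Thus this limit of first-order optimal inputs is not itself first-order optimal.

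\subsection{Multi-state promoters}
Let $X$ be a binary function of a stationary continuous-time Markov chain with finitely many states. This covers the usual multi-state promoter models and the Double On Single Off input of \cite{ACID}. If $\nu>0$, the Off sojourn law is of phase type and charges every interval $(0,x]$. By Theorem~\ref{thm:dead}, such an input does not attain $C$, for any dark current, gain or sojourn time bounds. If it is semi-Markov, it does not attain $\CSM$ either. The suboptimality of the random telegraph input, observed numerically in \cite{ACID}, therefore holds for all parameters. It also holds for the Erlang model that outperformed it there.

\section{Discussion}
At fast switching, the question raised in \cite{ACID} has an answer in two parts. At order $1/r$, semi-Markov inputs are as good as any. Their optimal limit laws live on a lattice of span $T_*$ and are characterized by their means and \eqref{eq:complementary}. At order $r^{-2}$, the independence of the sojourn times becomes a real restriction. The constraint involves only averages, yet the optimal inputs develop a hard minimal Off time at every speed and a local clock at high speed.

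Some questions remain. We have no closed form for $H_*$, and the compactness argument gives no explicit threshold for $r$ in Theorem~\ref{thm:gap}. We have not determined which solutions of \eqref{eq:complementary} are selected by exact maximizers within the semi-Markov class. Outside the fast switching regime, we proved only Theorem~\ref{thm:dead}. It is open whether $\CSM<C$ for all $r_1,r_2$, and whether a minimal On time is also forced without dark current.

\appendices
\section{Compactness and existence of a maximizer}\label{app:compact}
We prove Lemma~\ref{lem:compact}. The expected variation of the inputs $Z^n$ on any bounded interval is bounded. By Helly's theorem, their laws are tight in $L^1_{\mathrm{loc}}$. Any limit $Z$ is stationary and binary. Lower semicontinuity of the variation gives $\nu\le\liminf\nu_n$. The mixed moment functions are uniformly Lipschitz, because $\Prob[Z^n_0\ne Z^n_t]\le2\nu_n|t|$. Their integrals over boxes converge, so they converge locally uniformly.

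Now let $\nu_n\to\nu$, and let $Z$ be almost surely not constant. Put $S_n(t)=\Prob[Z^n\equiv1\text{ on }[0,t]]$, and define $S$ likewise for $Z$. Let $h=2^{-k}t$. The moment $\E[Z_0^nZ_h^n\cdots Z_t^n]$ differs from $S_n(t)$ by at most the probability that some cell of length $h$ contains two or more switches. This probability is at most
\[
\frac t{2h}\big(2\nu_nh-\Prob[Z_0^n\ne Z_h^n]\big).
\]
As $n\to\infty$, the bound converges to the same expression for $Z$. That expression tends to zero as $k\to\infty$, since the dyadic grids eventually detect every switch. Hence $S_n(t)\to S(t)$.

The function $S_n$ is convex, with right derivative $-\nu_n\Prob[\sigma_n>t]$, where $\sigma_n$ is a typical On sojourn time. Derivatives of convergent convex functions converge almost everywhere. So the On sojourn laws converge weakly, and the same holds for Off. A semi-Markov input on $[0,\infty)$ is built from its initial state and residual sojourn, described by $S_n$ and its Off analogue, and from further independent sojourns. All these ingredients converge in law. The limiting residual is finite because $Z$ is not constant. So $Z$ is semi-Markov if all $Z^n$ are.

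It remains to show that $C$ is attained. Condition \eqref{eq:constraint} is preserved under limits, so the admissible inputs form a compact set. By martingale convergence and the argument for \eqref{eq:identity},
\[
\E[\phi(\hat\lambda_0)]=\sup_\mu\E[\lambda_0\ln\mu-\mu+\lambda_0].
\]
Here $\mu$ ranges over functions of a finite past window that are bounded and bounded away from zero. Each expectation on the right is a uniformly convergent series of integrals of moment functions, so it is continuous in the input. By \eqref{eq:rate}, $\IR$ is upper semicontinuous and attains its supremum.

\section{Sufficiency in Theorem~\ref{thm:laws}(b)}\label{app:suff}
Let $p=p_*$, and let $(f_0,f_1)$ be as in the theorem. For $0<t<1$ put
\[
u_0^t(n)=t^nu_0(n)+(1-t^n)p,\qquad u_1^t(n)=t^nu_1(n)+(1-t^n)q .
\]
Take the age chain of $f_i$, and at each step restart it from its stationary law with probability $1-t$. Its return probabilities to age zero are $u_i^t$. So $u_i^t$ is the renewal sequence of a law $f_i^t$. This law has exponential tails and the same mean as $f_i$, and $f_i^t\to f_i$ as $t\to1$. Condition \eqref{eq:complementary} persists. By Lemma~\ref{lem:renewal}, the corresponding semi-Markov sequence lies in $\Xi(p)$.

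Let $Z$ be its slip input, with fixed $\delta>0$. This is a semi-Markov input whose cycle length has an absolutely continuous component and an exponential moment. For such a cycle law, a renewal process whose delay has an exponential moment can be coupled to its stationary version in a time with an exponential moment \cite[Sec.~VII.2]{Asmussen}. So the law of $Z_{[0,\infty)}$ given $Z_{(-\infty,-x]}$ approaches its unconditional law in mean total variation, exponentially fast in $x$. Choose $M=O(\ln(1/\eps))$, $M\ge4$, such that this distance is at most $\eps^4$ at $x=M/2$.

We split $D=\E[\psi(\hat L)]$ according to the number of points in $[-M,0)$ and use \eqref{eq:bayes}. Two or more points contribute $O(\eps^2M^2)$. So does the empty window, since $\psi(z)\le(z-1)^2$ and $\E|\E[L_0\mid\Past]-1|=O(\eps^4)$. A single point at $-v$ has conditional density at most $\eps y_v$, where $y_v=\E[L_{-v}\mid\Past]$ has mean one. Moreover,
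\[
\E\big|\E[L_0L_{-v}\mid\Past]-g(v)y_v\big|=O(\eps^4).
\]
For $v\le M/2$, this follows from mixing across $[-M,-M/2]$. For $v>M/2$, it follows from $g(v)=1$ and mixing across $[-M/2,0]$. The function $\psi$ is H\"older continuous of order $1/2$ on $[0,4]$. So single points contribute at most $\eps\int_0^M\psi(g)\dd v+O(\eps M\sqrt{\eps M})$. By \eqref{eq:gslip}, we conclude that
\[
\limsup_{\eps\to0}\frac{D(Z,\eps)}\eps\le\int_0^\infty\psi(g)\dd v\le A(\theta_*)+O(\delta),
\]
with a constant that does not depend on $t$. Let $t\to1$ and $\delta\to0$ sufficiently slowly as $r\to\infty$. By \eqref{eq:D} and Theorem~\ref{thm:capacity}, the resulting inputs are first-order optimal. Their sojourn laws converge to $(f_0,f_1)$.

\begin{thebibliography}{99}
\bibitem{Liptser} R.~S. Liptser and A.~N. Shiryaev, \emph{Statistics of Random Processes II: Applications}, 2nd ed. Springer, 2001.
\bibitem{ACID} M.~Sinzger-D'Angelo and H.~Koeppl, ``ACID: A low dimensional characterization of Markov-modulated and self-exciting counting processes,'' arXiv:2205.07011, 2022.
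\bibitem{Kabanov} Y.~M. Kabanov, ``The capacity of a channel of the Poisson type,'' \emph{Theory Probab. Appl.}, vol.~23, no.~1, pp. 143--147, 1978.
\bibitem{Davis} M.~H.~A. Davis, ``Capacity and cutoff rate for Poisson-type channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~26, no.~6, pp. 710--715, 1980.
\bibitem{Wyner} A.~D. Wyner, ``Capacity and error exponent for the direct detection photon channel, Part I,'' \emph{IEEE Trans. Inf. Theory}, vol.~34, no.~6, pp. 1449--1461, 1988.
\bibitem{ISIT} M.~Sinzger, M.~Gehri, and H.~Koeppl, ``Poisson channel with binary Markov input and average sojourn time constraint,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2020, pp. 2873--2878.
\bibitem{Shamai90} S.~Shamai, ``Capacity of a pulse amplitude modulated direct detection photon channel,'' \emph{IEE Proc. I}, vol.~137, no.~6, pp. 424--430, 1990.
\bibitem{Shamai91} S.~Shamai, ``On the capacity of a direct-detection photon channel with intertransition-constrained binary input,'' \emph{IEEE Trans. Inf. Theory}, vol.~37, no.~6, pp. 1540--1550, 1991.
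\bibitem{ShamaiLapidoth} S.~Shamai and A.~Lapidoth, ``Bounds on the capacity of a spectrally constrained Poisson channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~1, pp. 19--29, 1993.
\bibitem{Gehri} M.~Gehri, N.~Engelmann, and H.~Koeppl, ``Mutual information of a class of Poisson-type channels using Markov renewal theory,'' arXiv:2403.15221, 2024.
\bibitem{AtarWeissman} R.~Atar and T.~Weissman, ``Mutual information, relative entropy, and estimation in the Poisson channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~3, pp. 1302--1318, 2012.
\bibitem{Nettleton} R.~E. Nettleton and M.~S. Green, ``Expression in terms of molecular distribution functions for the entropy density in an infinite system,'' \emph{J. Chem. Phys.}, vol.~29, pp. 1365--1370, 1958.
\bibitem{Masry} E.~Masry, ``On covariance functions of unit processes,'' \emph{SIAM J. Appl. Math.}, vol.~23, no.~1, pp. 28--33, 1972.
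\bibitem{PolyanskiyWu} Y.~Polyanskiy and Y.~Wu, ``Strong data-processing inequalities for channels and Bayesian networks,'' in \emph{Convexity and Concentration}. Springer, 2017, pp. 211--249.
\bibitem{Kanoria} Y.~Kanoria and A.~Montanari, ``Optimal coding for the binary deletion channel with small deletion probability,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~10, pp. 6192--6219, 2013.
\bibitem{Asmussen} S.~Asmussen, \emph{Applied Probability and Queues}, 2nd ed. Springer, 2003.
\end{thebibliography}
\end{document}
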